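# TRIMMED $k$-MEANS WITHOUT UNIQUENESS: HOW MUCH TRIMMING CONTINUITY COSTS

Claude

*Autonomous unpublished manuscript*

Trimmed $k$-means are weakly continuous at a continuous law provided that they are unique there. We determine what must be given up in order to dispense with uniqueness. A procedure may use $K\ge k$ centers, trim a proportion $\beta$ and exceed the optimal $\alpha$-trimmed $k$-variation by any constant factor. For strictly increasing, unbounded, doubling penalties, such as the quadratic one, and in every dimension, such a procedure can be continuous at all atomless laws if and only if $\beta\ge\alpha K/(K-k+1)$ and $\alpha<1-k/(K+1)$. With $k$ centers, therefore, the trimming has to be multiplied by $k$. The lower bound holds for all penalties, uses only mixtures of well-separated spherical normal laws, and has a version for arbitrary estimators and sample sizes. The matching quantizer is strongly consistent at every atomless law and has breakdown point at least $\alpha/(K-k+1)$ at every law.

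*AMS subject classifications.* Primary 62H30, 62F35; secondary 54C65.

*Key words and phrases.* Trimmed $k$-means, qualitative robustness, continuous selection, lower bounds, clustering stability.

**1. Introduction.** Cuesta-Albertos, Gordaliza and Matrán (1997), hereafter CGM, made $k$-means robust by letting the data decide which proportion $\alpha$ of the mass to ignore. Their Theorem 3.4 and Corollary 3.5 show that the resulting centers depend continuously on the law. Strong consistency follows, and so does qualitative robustness in the sense of Hampel (1971); see also García-Escudero and Gordaliza (1999). Two hypotheses are imposed on the limit law: it must be continuous, and its trimmed $k$-mean must be unique.

Uniqueness can seldom be checked, and exact minimizers do jump where it fails. One might hope that this is only a defect of exact minimization, to be cured by a little slack. We therefore allow slack of three kinds at once.

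> Is there a rule that assigns at most $K$ centers to each law on $\mathbb R^p$, is continuous at every atomless law, and whose $\beta$-trimmed variation is at most a constant times the optimal $\alpha$-trimmed $k$-variation?

For strictly increasing, unbounded, doubling penalties we prove that the answer is affirmative exactly when

$$\beta\ \ge\ \frac{K}{K-k+1}\,\alpha\qquad\text{and}\qquad \alpha<1-\frac{k}{K+1}. \tag{1}$$

For $K=k$ this says that *continuity costs $k$ times the trimming, and cannot be had at any price once $\alpha\ge 1/(k+1)$.* For $k\ge2$, no number of additional centers allows us to keep $\beta=\alpha$.

To see where the factor $k$ comes from, take one dominant cluster and $k$ small ones which share a mass $k\alpha$. The lightest always weighs at most $\alpha$, so it can be trimmed and the others fitted. As the shares vary, a continuous rule has to carry centers from one cluster to another. A fixed point argument shows that these journeys cannot be scheduled one at a time. If the dominant cluster is always served, then for some shares the whole mass $k\alpha$ is left without a center.

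The converse is the longer part of the work, because it has to deal with arbitrary laws and has no center to spare. A center which is not needed waits at a common location. The eigenvalues of a kernel matrix decide how far it has traveled toward a cluster.

As for earlier work, Brécheteau, Fischer and Levrard (2021) prove consistency of trimmed quantizers without uniqueness, but the centers then converge only along subsequences. Ben-David, von Luxburg and Pál (2006) relate the instability of exact minimizers to the lack of uniqueness. For untrimmed planar $k$-centers along a known path of data sets, van der Hoog et al. (2018) show that continuity costs at most a factor 2 in the radius. Esfandiari et al. (2023) obtain replicable approximate $k$-means by sharing a random seed between the runs. Topology was used to locate the discontinuities of statistical procedures by Ellis (2013). The idea of applying a fixed point theorem to the output probabilities of an estimator, which we use in Section 4, comes from Chase, Moran and Yehudayoff (2023). We know of no earlier determination of the trimming that continuity requires. The ratio in (1) is also the paging ratio of Sleator and Tarjan (1985), although their result plays no role here.

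Section 2 states the tools and Section 3 the main results, including a proof that laws with atoms cannot in general be covered at the same price. Section 4 treats finite samples. Most proofs are deferred to the Appendix.

**2. Notation and preliminary results.** Throughout, $p\ge1$ and $K\ge k\ge1$ are integers and $\alpha,\beta\in(0,1)$. We put

$$\theta=\frac{\alpha}{K-k+1},$$

so that (1) reads $\beta\ge K\theta$ and $(K+1)\theta<1$. Closed balls are written $\overline B(x,r)$, the distance from $x$ to a set $M$ is $d(x,M)$, and $d_H$ is the Hausdorff distance.

As in CGM, a *penalty* is a continuous nondecreasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ and $\Phi(t)<\Phi(\infty)$ for all $t$. We call it *regular* if it is strictly increasing, unbounded and doubling, the last meaning that $\sup_{t>0}\Phi(2t)/\Phi(t)<\infty$. All powers $t^q$, $q>0$, are regular, as is Huber's penalty.

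A trimming function of level $\alpha$ for a law $P$ is a measurable $\tau:\mathbb R^p\to[0,1]$ with $\int\tau\,dP=1-\alpha$. For a nonempty finite set $M$, let

$$V_\alpha(M;P)=\frac1{1-\alpha}\inf_\tau\int\tau(x)\Phi(d(x,M))\,dP(x),\qquad V_{k,\alpha}(P)=\inf_{\#M\le k}V_\alpha(M;P).$$

We use two results of CGM. By their Lemma 2.1, the first infimum is attained by a function equal to 1 where $d(x,M)<r_\alpha$ and to 0 where $d(x,M)>r_\alpha$. Here $r_\alpha$ is the lower $(1-\alpha)$-quantile of $d(\cdot,M)$. By their Theorem 3.1, the second infimum is also attained. Its minimizers are the trimmed $k$-means.

A *$K$-quantizer* is a map $T$ from the laws on $\mathbb R^p$ to the nonempty sets of at most $K$ points. It is *continuous at $P$* if $d_H(T(P_n),T(P))\to0$ whenever $P_n\to P$ weakly. It is *competitive* if there is $C<\infty$ such that

$$V_\beta(T(P);P)\le C\,V_{k,\alpha}(P)\quad\text{for every }P. \tag{2}$$

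The variations themselves are continuous without any hypothesis on the limit law.

LEMMA 2.1. *Let $\Phi$ be regular. If $P_n\to P$ weakly and $d_H(M_n,M)\to0$, then $V_\alpha(M_n;P_n)\to V_\alpha(M;P)$ and $V_{k,\alpha}(P_n)\to V_{k,\alpha}(P)$.*

The necessity of (1) rests on the next lemma. Let $\Delta$ be the simplex of probability vectors $w=(w_0,\dots,w_K)$, and let $\Delta_\gamma=\{w\in\Delta:\max_jw_j\ge\gamma\}$.

LEMMA 2.2. *Let $\gamma\in(0,1)$ and let $\varphi_0,\dots,\varphi_K:\Delta_\gamma\to[0,\infty)$ be continuous functions whose product vanishes identically. Then there is $w\in\Delta_\gamma$ such that*

$$\sum_{j:\,\varphi_j(w)>0}w_j\le\gamma .$$

The sufficiency rests on a selection result in which no probability appears. Let $\mathcal R$ be the class of functions $\rho:\mathbb R^p\to(0,\infty)$ with the following properties.

(R1) $\rho$ is 1-Lipschitz and, for some $A\ge0$, $\rho(x)\ge\|x\|-A$ for all $x$.

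(R2) Among any $K+1$ points there are two, $x$ and $y$, with $\|x-y\|\le2\rho(x)+2\rho(y)$.

PROPOSITION 2.3. *To each $\rho\in\mathcal R$ one can assign a nonempty set $S(\rho)$ of at most $K$ points in such a way that:*

(a) *$d(x,S(\rho))\le64K\rho(x)$ for every $x$;*

(b) *if $\rho_n\to\rho$ pointwise in $\mathcal R$, and* (R1) *holds with a common $A$, then $d_H(S(\rho_n),S(\rho))\to0$;*

(c) *$S(\rho)\subset\overline B(0,2A+5\rho(0))$;*

(d) *if $g$ is a similarity of ratio $a$, then $S(a\,\rho\circ g^{-1})=g(S(\rho))$.*

**3. Existence and consistency of continuous quantizers.** Our main result is the following characterization.

THEOREM 3.1. *Let $\Phi$ be regular. A competitive $K$-quantizer which is continuous at every atomless law on $\mathbb R^p$ exists if and only if* (1) *holds.*

Each half holds in a stronger form. Suppose first that (1) fails, and set

$$\gamma=\begin{cases}1-K\theta,&\text{if }(K+1)\theta<1,\\ (1-\beta)/2,&\text{otherwise,}\end{cases}\qquad\qquad c=\frac{1-\beta-\gamma}{2}.$$

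In both cases $\gamma\in(0,1)$ and $c>0$. Given $R,\sigma>0$, let $a_j=(10jR,0,\dots,0)$ and let $\mathcal F_{R,\sigma}$ be the family of mixtures

$$P_w=\sum_{j=0}^Kw_j\,N(a_j,\sigma^2\mathrm{Id}),\qquad w\in\Delta_\gamma .$$

We shall see that the $k$ heaviest components always carry mass at least $1-\alpha$. Thus these laws consist of $k$ distant spherical clusters and at most $\alpha$ of distant contamination, which is the setting that trimmed $k$-means were designed for.

THEOREM 3.2 (Lower bound). *Let $\Phi$ be any penalty, assume that* (1) *fails, and let $R,\varepsilon>0$. For all sufficiently small $\sigma$:*

(a) *$V_{k,\alpha}(P)\le\varepsilon$ for every $P\in\mathcal F_{R,\sigma}$;*

(b) *every $K$-quantizer $T$ whose restriction to $\mathcal F_{R,\sigma}$ is continuous satisfies $V_\beta(T(P);P)\ge c\,\Phi(R)$ for some $P\in\mathcal F_{R,\sigma}$.*

THEOREM 3.3 (Matching quantizer). *Let $\Phi$ be regular, assume* (1)*, and let $L=\sup_{t>0}\Phi(128Kt)/\Phi(t)$. There is a $K$-quantizer $T^*$ with the following properties.*

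(a) *It satisfies* (2) *with the dimension-free constant*

$$C=\frac{2L}{1-\beta}\Big(k+\frac1{1-(K+1)\theta}\Big).$$

(b) *It is continuous at every $P$ with $V_{k,\alpha}(P)>0$, in particular at every atomless law.*

(c) *It is equivariant under isometries, and under all similarities if $\Phi(t)=t^q$.*

(d) *For every $P$ and every $\varepsilon<\theta$, the sets $T^*(Q)$ with $\sup_B|Q(B)-P(B)|\le\varepsilon$ lie in a common ball.*

PROOF OF THEOREM 3.1. Sufficiency is contained in Theorem 3.3. For necessity, apply Theorem 3.2 with $R=1$ and with $\varepsilon$ so small that $C\varepsilon<c\,\Phi(1)$. □

REMARK 3.1. Section 5 of CGM observes that the breakdown point of trimmed $k$-means can be arbitrarily small, depending on the law. By (d), that of $T^*$ is at least $\theta$ at every law. For $K=k$ it is at least $\alpha$.

In the next statement, $\widehat P_n$ is the empirical law of $n$ independent observations from $P$.

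COROLLARY 3.4 (Consistency). *Under the hypotheses of Theorem 3.3, $d_H(T^*(\widehat P_n),T^*(P))\to0$ almost surely for every atomless $P$. Moreover, for every $\varepsilon>0$, the probability that*

$$d_H(T^*(\widehat P_n),T^*(P))\le\varepsilon\quad\text{and}\quad V_\beta(T^*(\widehat P_n);P)\le(C+\varepsilon)V_{k,\alpha}(P)$$

*tends to 1 uniformly over any weakly compact family of atomless laws.*

PROOF. For $n>k/(1-\alpha)$, the law $\widehat P_n$ lies almost surely in the open set $\{V_{k,\alpha}>0\}$, where $T^*$ is continuous. This takes care of measurability. The first claim holds because $\widehat P_n\to P$ weakly, almost surely.

For the second, by compactness it suffices to sample from laws $P^{(n)}$ which converge to an atomless $P$. Chebyshev's inequality, applied to a countable convergence-determining class of bounded continuous functions, shows that the empirical laws converge weakly to $P$ in probability. The claim follows from Theorem 3.3(a) and (b), Lemma 2.1 and $V_{k,\alpha}(P)>0$. □

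Theorem 3.1 removes the uniqueness hypothesis of CGM and keeps the continuity of the limit law. Removing both meets a second obstruction, which persists however large $\beta/\alpha$ may be.

THEOREM 3.5. *Let $\Phi$ be regular, $k\ge3$ and $\beta\le1/(3k)$. If a competitive $K$-quantizer is continuous at every law, then*

$$K\ge k+\lfloor (k-1)/2\rfloor .$$

**4. Application to finite samples.** An estimator need not be a functional of the empirical law. It may depend on $n$, be discontinuous or use random starts. None of this circumvents (1): when that condition fails, an estimator must either fit badly or fail to be reproducible.

By an *estimator* we mean a measurable function $T_n$ of $n$ observations and of an independent random seed, whose values are nonempty sets of at most $K$ points. We write $T_n'$ for a copy computed from an independent sample and an independent seed.

THEOREM 4.1. *Let $\Phi$ be any penalty, assume that* (1) *fails, and let $R,\varepsilon>0$. For all sufficiently small $\sigma$ the following holds. For every $n$ and every estimator $T_n$ there is $P\in\mathcal F_{R,\sigma}$, with $V_{k,\alpha}(P)\le\varepsilon$, under which*

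$$\Pr\{V_\beta(T_n;P)\ge c\,\Phi(R)\}\ge\tfrac12\qquad\text{or}\qquad\Pr\{d_H(T_n,T_n')>R\}\ge\tfrac12 .$$

The law $P$ may depend on $n$, but the family $\mathcal F_{R,\sigma}$ does not, and it is weakly compact. For regular penalties, Corollary 3.4 and Theorem 4.1 therefore show that (1) is also the exact condition for competitive and reproducible estimation, uniformly on compact families of atomless laws.

As an illustration take $k=3$, as in the experiments of CGM, and $\alpha=0.1$. The least possible $\beta$ is $0.3$ with three centers, $0.2$ with four and $0.15$ with six. The trimming proportions in Table 1 of CGM all exceed $1/4$. At those levels no continuous rule with three centers is competitive, whatever $\beta<1$ is allowed.

**5. Conclusions.** The uniqueness hypothesis in the continuity theorem for trimmed $k$-means cannot be removed by accepting a constant factor in the variation when $k\ge2$. For regular penalties, it can be removed precisely by paying in trimming and in centers according to (1). This rate of exchange depends neither on the penalty nor on the dimension.

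The quantizer $T^*$ serves to show that (1) is exact. Its constant is large, and we do not propose it as a practical algorithm. We have not determined the least number of centers needed for continuity at all laws, for which Theorem 3.5 is only a lower bound.

## APPENDIX

We first prove the two lemmas and the lower bounds that follow from them. We then construct $T^*$, and end with laws that have atoms.

PROOF OF LEMMA 2.1. Write $d=d(x,M)$. For every $\tau$ of level $\alpha$ and every $r\ge0$ we have $\Phi(d\wedge r)\le\tau\Phi(d)+(1-\tau)\Phi(r)$. Equality holds for the optimal $\tau$ and $r=r_\alpha$. This gives the familiar formula

$$(1-\alpha)V_\alpha(M;P)=\max_{r\ge0}\Big\{\int\Phi(d(x,M)\wedge r)\,dP-\alpha\Phi(r)\Big\}, \tag{3}$$

with the maximum attained at $r_\alpha$.

Choose $A$ such that $P$ and all the $P_n$ give $\overline B(0,A)$ mass at least $\max\{1-\alpha,(1+\alpha)/2\}$. If $d(0,M)\le A'$, then $r_\alpha\le A+A'$ for all these laws. The integrands in (3) with $r\le A+A'$ are uniformly bounded and uniformly equicontinuous. By Skorohod's representation, $V_\alpha(M;P_n)-V_\alpha(M;P)\to0$ uniformly over such $M$. Formula (3) also shows that $V_\alpha(\cdot\,;P)$ is continuous, and the first claim follows.

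For any of our laws $Q$, we have $V_{k,\alpha}(Q)\le\Phi(A)$. Every trimming function keeps mass at least $(1-\alpha)/2$ in $\overline B(0,A)$, so that

$$V_\alpha(M;Q)\ge\tfrac12\Phi\big((d(0,M)-A)_+\big).$$

Since $\Phi$ is unbounded, the trimmed $k$-means of all these laws satisfy $d(0,M)\le A'$ for a single $A'$. The uniform convergence now gives the second claim. □

We use the theorem of Knaster, Kuratowski and Mazurkiewicz (1929). It states that closed sets $C_0,\dots,C_K\subset\Delta$ have a common point if, for every nonempty index set $J$, the face spanned by the vertices in $J$ is contained in $\bigcup_{j\in J}C_j$.

PROOF OF LEMMA 2.2. Extend the $\varphi_j$ to nonnegative continuous functions on $\Delta$. Put

$$\psi(w)=(\gamma-\max_jw_j)_+,\qquad g_j(w)=w_j\big(\varphi_j(w)+\psi(w)\big).$$

If all the $g_j$ vanish at some $w$, then $\psi(w)=0$. Hence $w\in\Delta_\gamma$, and the sum in the statement is 0.

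Otherwise $G=(g_0,\dots,g_K)/\sum_jg_j$ is a continuous map of $\Delta$ which sends each face into itself. It is onto: given $y\in\Delta$, the sets $C_j=\{G_j\ge y_j\}$ satisfy the covering condition, and $G=y$ at a common point.

Choose $w^n$ such that $G(w^n)$ has positive coordinates and tends to $(1,0,\dots,0)$. If $w^n$ belonged to $\Delta_\gamma$, then $\psi(w^n)=0$ and all the $\varphi_j(w^n)$ would be positive. So $\max_jw^n_j<\gamma$.

A limit point $w$ of this sequence satisfies $\max_jw_j\le\gamma$ and $g_j(w)=0$ for $j\ge1$. As $w_0\le\gamma<1$, some $w_j$ with $j\ge1$ is positive. This forces $\psi(w)=0$, that is, $w\in\Delta_\gamma$. Finally, $w_j\varphi_j(w)=0$ for $j\ge1$, so the sum in the statement is at most $w_0\le\gamma$. □

PROOF OF THEOREM 3.2. Let $w\in\Delta_\gamma$. We claim that its $K+1-k$ smallest coordinates add up to at most $\alpha$. If $(K+1)\theta<1$, the $K$ coordinates other than a largest one have average at most $(1-\gamma)/K=\theta$. If $(K+1)\theta\ge1$, all $K+1$ coordinates have average at most $\theta$. In either case the sum in question is at most $(K+1-k)\theta=\alpha$.

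Let $M$ consist of the means of the $k$ heaviest components. Let $Z$ be standard normal, fix $\xi>0$ with $\Phi(\xi)\le\varepsilon/2$, and put $\zeta=\Pr\{\sigma\|Z\|>\xi\}$. Under $P_w$, the mass within distance $\xi$ of $M$ is at least $(1-\alpha)(1-\zeta)$. The mass within distance $10KR+\xi$ is at least $1-\zeta$. Once $\zeta\le\alpha$, it follows that

$$V_{k,\alpha}(P_w)\le\Phi(\xi)+\zeta\,\Phi(10KR+\xi).$$

Since $\zeta\to0$ as $\sigma\to0$, this proves (a).

Now take $\sigma$ so small that also $\Pr\{\sigma\|Z\|>R\}\le c$. For every nonempty finite set $M$,

$$\sum_{j:\,d(a_j,M)<2R}w_j\le\gamma\quad\Longrightarrow\quad V_\beta(M;P_w)\ge c\,\Phi(R). \tag{4}$$

Indeed, the hypothesis gives $P_w\{d(\cdot,M)<R\}\le\gamma+c$. A trimming function of level $\beta$ must then keep mass at least $1-\beta-\gamma-c=c$ at distance $R$ or more from $M$.

The functions $\varphi_j(w)=(2R-d(a_j,T(P_w)))_+$ are continuous on $\Delta_\gamma$. They cannot all be positive, because $K$ points cannot meet $K+1$ disjoint balls. Lemma 2.2 and (4) give (b). □

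PROOF OF THEOREM 4.1. Take $\sigma$ as in the preceding proof, and suppose that both probabilities are less than $1/2$ for every $w\in\Delta_\gamma$. By Fubini's theorem, for each such $w$ there is a set $M_w$ of at most $K$ points for which the event $E_w=\{d_H(T_n,M_w)\le R\}$ has probability greater than $1/2$.

Let $\pi_j(w)$ be the probability under $P_w$ that $d(a_j,T_n)<4R$. It is a polynomial in $w$. If $\pi_j(w)>1/2$, this event meets $E_w$, and so $d(a_j,M_w)<5R$. That is possible for at most $K$ indices $j$. Lemma 2.2, applied to $\varphi_j=(\pi_j-1/2)_+$, yields $w\in\Delta_\gamma$ with

$$\sum_{j:\,\pi_j(w)>1/2}w_j\le\gamma. \tag{5}$$

For this $w$, the event $\{V_\beta(T_n;P_w)<c\,\Phi(R)\}$ also meets $E_w$. Let $M$ be a value of $T_n$ on their intersection. By (4), the indices with $d(a_j,M)<2R$ have total weight greater than $\gamma$. Throughout $E_w$ we have $d_H(T_n,M)\le2R$, so each of these indices satisfies $\pi_j(w)>1/2$. This contradicts (5). □

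The next proof has two known ingredients. One is the stability of the single linkage ultrametric [see Carlsson and Mémoli (2010)]. The other is the splitting of a kernel spectrum over separated clusters [see, e.g., Shi, Belkin and Yu (2009)]. We use the latter to keep track of centers while clusters appear, merge and divide.

PROOF OF PROPOSITION 2.3. *Step 1: a slowly varying scale.* Define

$$s(x)=\min_y\Big\{\rho(y)+\frac{\|x-y\|}{64K}\Big\},\qquad f=\frac{\rho}{s},\qquad H_t=\{f<t\}.$$

By (R1) the minimum is attained, and $0<\min\rho\le s\le\rho$. The function $s$ is Lipschitz with constant $1/(64K)$.

If $y$ attains the minimum for $x$, then the inequality $s(x)\le s(y)+\|x-y\|/(64K)$ gives $\rho(y)\le s(y)$. Hence, for every $x$ there is $y$ with

$$f(y)=1\quad\text{and}\quad\|x-y\|+64Ks(y)=64Ks(x). \tag{6}$$

For $x\in H_4$ we have $\|x\|-A<4s(x)\le4\rho(0)+\|x\|/16$. Therefore

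$$H_4\subset\overline B(0,2A+5\rho(0)). \tag{7}$$

*Step 2: nested partitions.* Give the link between $x$ and $y$ the cost

$$e(x,y)=\max\Big\{f(x),\ f(y),\ \frac{\|x-y\|}{2s(x)+2s(y)}\Big\}.$$

Let $u(x,y)$ be the infimum, over all finite chains $x=x_0,x_1,\dots,x_m=y$ with $m\ge1$, of the largest cost of a link. The relation $u(x,y)<t$ is an equivalence relation on $H_t$. Its classes, called *$t$-classes*, are open because $e$ is continuous. In particular $u$ is measurable. Each $t$-class is contained in a $t'$-class when $t\le t'$.

By (R2), among any $K+1$ points of $H_t$ there are two with $e(x,y)<t$. Thus there are at most $K$ $t$-classes.

Suppose that $u(x,y)<4$, and take a chain from $x$ to $y$ whose links cost less than 4 and are as few as possible. No two of $x_0,x_2,x_4,\dots$ are joined by such a link, so $m<2K$. If $D=\max_i\|x_i-x\|$, each link has length at most $16(s(x)+D/(64K))$. Hence $D\le32Ks(x)+D/2$, and we obtain

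$$u(x,y)<4\quad\Longrightarrow\quad\|x-y\|\le64Ks(x). \tag{8}$$

*Step 3: the centers.* For $j=2,3$, let

$$\kappa_j(x,y)=\int_j^{j+1}I\{u(x,y)<t\}\,dt .$$

Put $h=(2-f)_+\,s^{-p}$, which is continuous and is positive exactly on the nonempty set $H_2$. Using Lebesgue measure, define

$$z=\frac{\int x\,h(x)\,dx}{\int h(x)\,dx},\qquad b(x)=\frac{\int y\,\kappa_3(x,y)\,dy}{\int\kappa_3(x,y)\,dy}\quad(x\in H_3).$$

The last denominator is positive, because $\kappa_3(x,\cdot)=1$ on the 3-class of $x$. The function $b$ is constant on each 3-class, and (8) gives

$$\|b(x)-x\|\le64Ks(x). \tag{9}$$

Let $D_1,\dots,D_N$ be the 2-classes, where $N\le K$, and let $q_i=\int_{D_i}h$. On $D_i\times D_j$ the kernel $\kappa_2$ has a constant value $\kappa_{ij}$, with $\kappa_{ii}=1$. Consider the matrix

$$\Gamma=\big(\sqrt{q_iq_j}\,\kappa_{ij}\big)_{i,j\le N}.$$

It is positive semidefinite, since $(\kappa_{ij})$ is an average of indicator matrices of equivalence relations. It is also block diagonal, with one block for each 3-class that meets $H_2$.

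List the eigenvalues of every block, with multiplicity, and pair each of them with the value of $b$ on the corresponding 3-class. Append $K-N$ copies of the pair $(0,z)$. This gives pairs $(\lambda_1,b_1),\dots,(\lambda_K,b_K)$. With $\eta=\frac12\,8^{-p}\operatorname{vol}\overline B(0,1)$, define

$$S(\rho)=\big\{z+\min(1,\lambda_j/\eta)\,(b_j-z):\ j=1,\dots,K\big\}.$$

Property (c) follows from (7). Property (d) holds because $f$, $u$ and the measure $h(x)\,dx$ are carried to their counterparts by a similarity.

*Step 4: proof of* (a). Given $x$, take $y$ as in (6) and put $r=\rho(y)=s(y)$. For $x'\in\overline B(y,r/4)$ we have $\rho(x')\le5r/4$ and $|s(x')-r|\le r/256$. Consequently

$$f(x')<3/2,\qquad e(x',y)<2,\qquad h(x')\ge\tfrac12(2r)^{-p}.$$

The 2-class $D_i$ of $y$ therefore has $q_i\ge\eta$. The largest eigenvalue of its block is at least the diagonal entry $q_i$, so $b(y)\in S(\rho)$. By (6) and (9),

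$$d(x,S(\rho))\le\|x-y\|+64Ks(y)=64Ks(x)\le64K\rho(x).$$

*Step 5: proof of* (b). Let $m\ge1$ and let $g$ be a continuous function on $\mathbb R^p$. Expanding the trace of the $m$th power of each block, we find

$$\sum_{j=1}^K\lambda_j^m\,g(b_j)=\int_{H_2^m}g(b(x_1))\prod_{i=1}^m\kappa_2(x_i,x_{i+1})\,h(x_i)\ dx_1\cdots dx_m, \tag{10}$$

where $x_{m+1}=x_1$.

Mark with the index $n$ the objects built from $\rho_n$. By (R1), $\rho_n\to\rho$ locally uniformly. The same is true of $s_n$, because a minimizer $y$ for $s_n(x)$ satisfies $\|y\|\le A+\rho_n(x)$. By (7), $H_4$ and all its counterparts lie in one closed ball $B$.

A link with an endpoint outside $B$ costs at least 4, so $e_n\wedge4\to e\wedge4$ uniformly on $\mathbb R^p\times\mathbb R^p$. Taking maxima along chains and then infima, we get $u_n\wedge4\to u\wedge4$ uniformly. Thus both kernels converge uniformly. Also $h_n\to h$ uniformly, with supports in $B$. It follows that $z_n\to z$, and that the barycenter functions, which take their values in $B$, converge to $b$ at each point of $H_2$.

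By dominated convergence, the right-hand side of (10) for $\rho_n$ tends to that for $\rho$. Where some $h(x_i)$ vanishes, the integrand tends to 0 because its other factors are bounded.

The eigenvalues are bounded by $\int h_n$. So every subsequence has a further subsequence along which the $K$ pairs converge, say to $(\lambda_j',b_j')$. Then

$$\sum_j(\lambda_j')^mg(b_j')=\sum_j\lambda_j^mg(b_j)\quad\text{for all }m\ge1\text{ and all continuous }g.$$

Choose $g$ equal to 1 at one of the finitely many points $b_j,b_j'$ and to 0 at the others. Power sums determine a finite multiset of positive numbers. Hence the two lists contain the same pairs with positive first coordinate, with the same multiplicities. They therefore have equally many pairs with first coordinate 0, and each of those produces the point $z$. Thus $S(\rho_n)\to S(\rho)$ along the further subsequence, which proves (b). □

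It remains to attach to each law a member of $\mathcal R$. The function used below is related to the radii of Mettu and Plaxton (2003) and to the distance to a measure of Chazal, Cohen-Steiner and Mérigot (2011). Its particular feature is that only the mass in excess of $\theta$ counts, and this is what allows equality in the first condition of (1).

PROOF OF THEOREM 3.3. Let $M_0=\{m_1,\dots,m_k\}$ be a trimmed $k$-mean of $P$, with optimal trimming function $\tau$, and let

$$v=(1-\alpha)V_{k,\alpha}(P)=\int\tau\,\Phi(d(x,M_0))\,dP.$$

Let $A_1,\dots,A_k$ be a measurable partition by nearest center. Put $\mu_i=\int_{A_i}\tau\,dP$, numbered so that $\mu_1$ is largest. Since $\alpha+k\theta=(K+1)\theta<1$ and $\alpha+(k-1)\theta=K\theta$, we have

$$\mu_1\ge\frac{1-\alpha}{k}>\theta,\qquad 1-\alpha-(k-1)\theta\ge1-\beta. \tag{11}$$

Suppose first that $v=0$. Then $P(M_0)\ge1-\alpha$, and we let $T^*(P)$ be the set of atoms of mass greater than $\theta$. By (11), this set meets $M_0$ and has mass at least $1-\beta$, so (2) holds. It has at most $K$ points, since $K+1-k$ such atoms outside $M_0$ would weigh more than $\alpha$.

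Suppose now that $v>0$, and define

$$\rho_P(x)=\min\big\{r\ge0:\ \Phi(r)\,\big(P(\overline B(x,r))-\theta\big)_+\ge v\big\}. \tag{12}$$

The product in (12) is nondecreasing and right-continuous in $r$. It vanishes at 0 and tends to infinity. So $\rho_P$ is well defined and positive. It is 1-Lipschitz, because $\overline B(x,r)\subset\overline B(y,r+\|x-y\|)$. The ball $\overline B(x,\rho_P(x))$ has mass greater than $\theta$, so (R1) holds for any $A$ with $P(\overline B(0,A))\ge1-\theta$.

If (R2) failed, there would be $K+1$ disjoint balls $\overline B(x_j,2r_j)$ with $r_j=\rho_P(x_j)$. At least $K+1-k$ of them miss $M_0$. For each of those, $d(\cdot,M_0)>r_j$ on $B_j=\overline B(x_j,r_j)$. As $\Phi$ is strictly increasing and $v>0$,

$$\int_{B_j}\tau\,dP<\frac{v}{\Phi(r_j)}\le P(B_j)-\theta .$$

Thus $\tau$ trims more than $\theta$ from each such $B_j$, and more than $(K+1-k)\theta=\alpha$ in total. This is impossible. Hence $\rho_P\in\mathcal R$, and we set

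$$T^*(P)=S(\rho_P).$$

This set does not depend on the choice of $M_0$.

(a) Put $t_i=(\mu_i-\theta)_+$. If $t_i>0$, choose $r$ with $\Phi(r)=2v/t_i$. Markov's inequality gives

$$P(\overline B(m_i,r))\ge\mu_i-\frac{v}{\Phi(r)}=\theta+\frac{t_i}2,$$

so $\rho_P(m_i)\le r$. For every $i$, therefore,

$$t_i\,\Phi(\rho_P(m_i))\le2v. \tag{13}$$

Let $\tau'=\tau$ on $A_1$ and $\tau'=(t_i/\mu_i)\tau$ on $A_i$ for $i\ge2$, with $0/0=0$. By (11), $\int\tau'dP\ge1-\beta$. For $x\in A_i$, Proposition 2.3(a) gives $d(x,T^*(P))\le\|x-m_i\|+64K\rho_P(m_i)$. Since $\Phi(a+b)\le\Phi(2a)+\Phi(2b)$, we obtain

$$\Phi(d(x,T^*(P)))\le L\big[\Phi(\|x-m_i\|)+\Phi(\rho_P(m_i))\big].$$

Integrating and using (13),

$$\int\tau'\,\Phi(d(x,T^*(P)))\,dP\le Lv\Big[1+\frac{2\mu_1}{t_1}+2(k-1)\Big].$$

By (11), $\mu_1/t_1\le(1-\alpha)/(1-\alpha-k\theta)\le1/(1-(K+1)\theta)$. Multiplying $\tau'$ by a constant not greater than 1 gives a trimming function of level $\beta$. As $v\le V_{k,\alpha}(P)$, this proves (a).

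(b) Let $P_n\to P$ weakly, with $v>0$. By Lemma 2.1, the corresponding values $v_n$ tend to $v$. Fix $x$. If $r>\rho_P(x)$, the portmanteau theorem for the open ball of radius $r$ gives

$$\liminf_n\Phi(r)\big(P_n(\overline B(x,r))-\theta\big)_+\ge\Phi(r)\big(P(\overline B(x,\rho_P(x)))-\theta\big)>v .$$

If $r<\rho_P(x)$, the same theorem for the closed ball gives

$$\limsup_n\Phi(r)\big(P_n(\overline B(x,r))-\theta\big)_+\le\Phi(r)\big(P(\overline B(x,r))-\theta\big)_+<v .$$

Hence $\rho_{P_n}(x)\to\rho_P(x)$. Tightness provides a common $A$ in (R1), and Proposition 2.3(b) applies.

(c) This is clear when $v=0$. When $v>0$, it follows from (12) and Proposition 2.3(d).

(d) As $\varepsilon<\theta$, there is $A>0$ with $Q(\overline B(0,A))\ge1-\theta$ for all the laws $Q$ in question. If $V_{k,\alpha}(Q)=0$, then $T^*(Q)\subset\overline B(0,A)$. Otherwise (R1) holds for $\rho_Q$ with this $A$, and $V_{k,\alpha}(Q)\le\Phi(A)$ because $\theta\le\alpha$. Since $\theta<1/2$, (12) gives

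$$\Phi(\rho_Q(0))\le\Phi(A)/(1-2\theta).$$

Proposition 2.3(c) completes the proof. □

PROOF OF THEOREM 3.5. Let $m=\lfloor(k-1)/2\rfloor$, $\ell=k-m$ and $\omega=1/(3\ell)$. Then $\ell\ge m+1$ and $\omega>\beta$. Identify $\mathbb R$ with the first coordinate axis. For $t_j,u_j\in[0,1]$, $j=1,\dots,m$, consider the law

$$\frac1\ell\sum_{j=0}^{\ell-1}\delta_j+\omega\sum_{j=1}^mu_j\big(\delta_{j-1+t_j}-(1-t_j)\delta_{j-1}-t_j\delta_j\big). \tag{14}$$

It has at most $k$ atoms, so its trimmed $k$-variation is 0. By (2), the centers chosen by our quantizer $T$ carry mass at least $1-\beta$. They must then include every atom of mass at least $\omega$. In particular they include $0,1,\dots,\ell-1$, and also $j-1+t_j$ whenever $u_j=1$.

The map $(t,u)\mapsto1+u(\exp(2\pi\mathrm it)-1)$ sends the unit square onto the closed unit disk of $\mathbb C$. It collapses the sides $u=0$, $t=0$ and $t=1$ to the point 1, and is injective elsewhere. The $j$th term of the second sum in (14) vanishes on those sides. So (14) is a continuous function of the corresponding points $z_1,\dots,z_m$ of the disk.

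Extend this function to $E=\{z\in\mathbb C^m:\max_j|z_j|\le2\}$ by replacing $z_j$ with $z_j/|z_j|$ when $|z_j|>1$, and call the resulting law $P_z$. Let $Y(z)$ be the set of first coordinates of the points of $T(P_z)$. It depends continuously on $z$.

Suppose that $K<k+m=\ell+2m$. Then, for each $z$, some interval $(j-1,j)$ with $1\le j\le m$ contains at most one point of $Y(z)$. Call $z$ *generic* if none of its coordinates lies in the real interval $[1,2]$. Let $F_j$ be the closure of the set of generic $z$ for which $(j-1,j)$ contains at most one point of $Y(z)$. Generic points are dense, so the $F_j$ cover $E$.

Having two distinct points in $(j-1,j)$ is an open condition, so this interval contains at most one point throughout $F_j$. On $F_j$ define $g_j(z)=\exp(2\pi\mathrm iy)$ if there is such a point $y$, and $g_j(z)=1$ if there is none. This function is continuous, since the point can disappear only by approaching an endpoint.

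At a generic $z\in F_j$ with $|z_j|>1$, the point $y$ is the atom $j-1+t_j$, and hence $g_j(z)=z_j/|z_j|$. By continuity, $g_j(z)=z_j/2$ for every $z\in F_j$ with $|z_j|=2$. Tietze's theorem therefore extends $g_j$ to a continuous complex function on $E$ which equals $z_j/2$ whenever $|z_j|=2$.

Let $\Pi$ be the nearest point projection onto the disk of radius 2. By Brouwer's theorem, the map $z\mapsto(\Pi(z_j-g_j(z)))_{j\le m}$ has a fixed point $z\in E$. If $|z_j|=2$, the $j$th coordinate of its image would be $z_j/2$. So $|z_j|<2$, and consequently $g_j(z)=0$, for every $j$. But $|g_j|=1$ on $F_j$, and the $F_j$ cover $E$. This contradiction shows that $K\ge k+m$. □
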